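# An 8.94-Approximation for Minimizing Latency of Capacitated k-Tours

Claude

*Autonomous unpublished manuscript*

**Abstract** In the *multiple depot capacitated k-travelling repairmen problem* (MD-CkTRP), $k$ vehicles of capacity $Q$ deliver goods to clients in a symmetric metric, and each vehicle reloads at its own depot. The goal is to minimize the total time the clients wait. Martin and Salavatipour gave a 42.49-approximation for unsplit demands and a 25.49-approximation for unit demands. We give a deterministic 8.94-approximation for arbitrary unsplit demands, with $k$ and $Q$ part of the input. This is within 6% of the ratio 8.497 of Post and Swamy for vehicles without capacities.

The algorithm has two parts. The first reduces the problem to finding one good trip at a time. The second finds, for any fixed $\epsilon>0$, a trip of load at most $Q$ and length at most $(2+\epsilon)B$ that collects a $1-\epsilon$ fraction of the prize of the best rooted path of load at most $Q$ and length at most $B$. It locates two Lagrange multipliers at once by a planar fixed-point search. The ratio 8.94 also holds with client weights, service delays, and vehicle-dependent capacities and metrics.

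**Keywords** approximation · latency · capacitated vehicle routing · orienteering · moat growing

## 1 Introduction

A delivery fleet is often judged by how long its customers wait. When vehicles have limited room, each return to a depot delays every customer who is still waiting for that vehicle. The MD-CkTRP models this situation.

The input consists of $k$ vehicles of capacity $Q$, their depots $r_1,\dots,r_k$, a set $C$ of $n$ clients with integer demands $1\le w(v)\le Q$, and a rational symmetric metric $d$. A *trip* of vehicle $i$ is a closed walk from $r_i$ that serves a set of clients whose total demand, or *load*, is at most $Q$. A solution gives every vehicle a sequence of trips such that each client is served by exactly one trip. The *latency* of a client is the distance its vehicle travels before serving it, and we minimize the sum of the latencies. The final return of a vehicle affects no latency, so its last trip may equally be left open.

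### 1.1 Related Work

Constant-factor algorithms for latency go back to Blum et al. [4] and Goemans and Kleinberg [10]. For several depots and $Q=\infty$, Chekuri and Kumar [8] gave a constant ratio through a coverage problem with group budgets. Post and Swamy [14] improved it to 8.497, which is the best published ratio we know for that case.

Martin and Salavatipour [13] obtained the first guarantees with capacities: 42.49 for unsplit demands and 25.49 for unit demands. We know of no later improvement to either. Their ratio is about $4.25\gamma$, where $\gamma$ is the factor by which an oracle lengthens an entire multi-trip route. Their oracles have $\gamma=10+\epsilon$ and $\gamma=6+\epsilon$.

Our oracle concerns a single trip. Chaudhuri et al. [7] find a tree that meets a vertex quota and costs at most $1+\epsilon$ times the best path meeting it. Wang [16] recently used such trees in capacitated routing, with the quota representing demand. We need to control length, demand and an unrelated prize simultaneously. For capacitated orienteering, where the length bound is strict, Bock and Sanità [5] give a $(3+\epsilon)$-approximation of the prize.

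### 1.2 Our Results

**Theorem 1** *There is a deterministic polynomial-time 8.94-approximation for the unsplit-delivery MD-CkTRP.*

Unit demands are a special case, so Theorem 1 improves both ratios of [13]. It follows from an oracle and a reduction.

**Definition 1** Given a depot $r$ and a budget $B>0$, a set $A\subseteq C$ is *feasible* if $w(A)\le Q$ and some path from $r$ of length at most $B$ visits all of $A$. An *$(\alpha,\gamma)$-trip oracle* takes $r$, $B$ and prizes $\theta:C\to\mathbb Q_{\ge0}$. It returns a trip from $r$ of length at most $\gamma B$ whose prize is at least $\alpha\,\theta(A)$ for every feasible $A$.

**Theorem 2** *For every fixed $\epsilon>0$ there is a deterministic polynomial-time $(1-\epsilon,\,2+\epsilon)$-trip oracle.*

**Theorem 3** *For constants $0<\alpha\le1\le\gamma$, a deterministic polynomial-time $(\alpha,\gamma)$-trip oracle yields a deterministic polynomial-time $4.467\,\gamma/\alpha$-approximation for the MD-CkTRP.*

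Theorem 3 keeps the geometrically growing phases, shifted budgets and random tour directions used in [10,13,14]. Within a phase we select single trips by continuous greedy [6] and apply weighted pipage rounding [1]. This leaves one fractional trip per vehicle, and we show how to schedule it at little cost. The identity behind that step is related to Queyranne's completion-time inequalities [15].

Theorem 2 is the main technical contribution. We use the moat growing of Goemans and Williamson [11], compare it with a path as in [7], and guess points of the optimum as Arora and Karakostas [3] do. The k-MST algorithms of [9,3] search for one multiplier, whereas we need two. We prove that the moats are monotone and Lipschitz in the prizes; monotonicity of moats is also exploited in [2]. This makes the classical winding-number bisection for planar fixed points (see [12]) run in polynomial time.

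Sections 2 and 3 prove Theorem 3. Section 4 proves Theorems 2 and 1, and Section 5 gives extensions.

## 2 Covering Clients with Single Trips

Fix an optimal solution. Let $\ell_v$ be the latency of $v$ in it, let $O_i(t)$ be the set of clients that vehicle $i$ serves by time $t$, and let $n^*(t)=|\{v:\ell_v>t\}|$. Fix rational constants $\lambda\in(0,1]$ and a small $\epsilon>0$, and put
$$q=e^{-\lambda},\qquad \beta=\frac{\gamma(1+\epsilon)}{\alpha(1-\epsilon)}.$$

An *item* $Z$ consists of a vehicle, a trip of that vehicle, a *size* $s(Z)$ that is at least the length of the trip, and a *value* $x(Z)\in[0,1]$. A *plan* is a list of items, whose trips may overlap or repeat. For a plan, define
$$\theta_v=\prod_{Z\ni v}(1-x(Z)),\qquad R=\sum_{v\in C}\theta_v .$$
If each item is kept independently with probability equal to its value, then $R$ is the expected number of uncovered clients.

**Lemma 1** *Let $t>0$ and $D=\beta t$. For any prizes $\theta$ and any vehicle $i$, we can find a trip $Z$ of vehicle $i$ and a size $s\in[\gamma\epsilon t/n,\,D]$, at least the length of $Z$, such that*
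$$\frac{\theta(Z)}{s}\ge\frac{\theta(O_i(t))}{(1-\epsilon)D}.$$

*Proof* Call the oracle with each positive multiple $B\le(1+\epsilon)t$ of $\epsilon t/n$, and give the resulting trip size $\gamma B$. Return the trip with the largest ratio of prize to size.

Cutting the optimal route of vehicle $i$ at its depot visits splits $O_i(t)$ among at most $n$ rooted paths. Each has load at most $Q$, and their total length is at most $t$. Round their lengths up to positive multiples of $\epsilon t/n$. The total is then at most $(1+\epsilon)t$. By averaging, one of the calls has ratio at least $\alpha\,\theta(O_i(t))/(\gamma(1+\epsilon)t)$, which is the stated bound. □

**Lemma 2** *Given a plan and $t>0$, let $D=\beta t$. In polynomial time we can append items so that:*

1. *for each vehicle, the new items have sizes at most $D$ and satisfy $\sum x(Z)s(Z)=\lambda D$, and at most one of them has a fractional value;*
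2. *$R_{\rm new}\le qR_{\rm old}+(1-q)n^*(t)$.*

*Proof* We run $T=\lceil \lambda\beta kn/(\gamma\epsilon^2)\rceil$ rounds. In each round, apply Lemma 1 to every vehicle with the current $\theta$. Append each of the $k$ trips found, with value $\lambda D/(Ts)\le\epsilon/k$, where $s$ is its size.

Let $\sigma_v\le\epsilon$ be the total value of this round's items that contain $v$. Then $\theta_v$ falls by at least $\theta_v(1-e^{-\sigma_v})\ge(1-\epsilon)\theta_v\sigma_v$. Hence $R$ falls by at least
$$(1-\epsilon)\sum_v\theta_v\sigma_v\ \ge\ \frac\lambda T\sum_i\theta(O_i(t))\ \ge\ \frac\lambda T\,\bigl(R-n^*(t)\bigr).$$
If $R_{\rm old}>n^*(t)$, property 2 follows from $(1-\lambda/T)^T\le q$. Otherwise it holds because $R$ does not increase.

Now suppose that a vehicle has two new fractional items, with values $x_1,x_2$ and sizes $s_1,s_2$. Consider the values $x_1+\delta/s_1$ and $x_2-\delta/s_2$, which preserve $\sum x(Z)s(Z)$. Each $\theta_v$ is a polynomial in $\delta$ of degree at most two whose coefficient of $\delta^2$ is nonpositive. So $R$ is concave in $\delta$, and at one end of the allowed interval it is no larger than at $\delta=0$. Moving to that end makes one of the two values integral. Repeating this step gives property 1. □

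## 3 Proof of Theorem 3

A client at distance zero from a depot can be served at time zero by a trip of its own, so we remove such clients. Let $d_{\min}>0$ and $d_{\max}$ be the smallest and largest distances between a depot and a remaining client.

Let $\tau=(1+\epsilon)^h$, where the positive integer $h$ is chosen so that $\tau q<1$. We try each *shift* $t_1\in\{d_{\min}(1+\epsilon)^a:0\le a<h\}$ and return the best solution. For a given shift, put $t_j=t_1\tau^{j-1}$ and $D_j=\beta t_j$. Let $j^*$ be the first index with $\lambda D_{j^*}\ge2nd_{\max}$; it is polynomially bounded. The algorithm is as follows.

1. Start with the empty plan. In each phase $j<j^*$, extend it by Lemma 2 with $t=t_j$.
2. In phase $j^*$, give vehicle 1 a one-client trip for every client, with value 1 and size equal to its length.
3. Once the plan is complete, keep each item independently with probability equal to its value.
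4. Each vehicle traverses its kept items phase by phase. Within a phase, its items of value 1 are concatenated into one closed walk, which is traversed in a uniformly random direction. Its fractional item, if kept, is also traversed in a uniformly random direction. That item goes first with a probability $\pi$ given by Lemma 3, and last otherwise.
5. Assign each client to the first kept item of the plan that contains it, and shortcut its other visits.

All the random choices are independent. The result is feasible, and shortcutting delays no client. We therefore bound arrival times in the routes before shortcutting.

### 3.1 Analysis

**Lemma 3** *For each vehicle and phase $j$ we can choose $\pi$ so that the following holds. Condition on an item $Z$ of that vehicle and phase being kept, and on any set of other fractional items being dropped. Then each client of $Z$ is reached within expected time*
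$$\bar m=\Bigl(\frac\lambda2+\frac1{8\lambda}\Bigr)D_j$$
*from the moment the vehicle starts phase $j$.*

*Proof* Write $D=D_j$ and $\Lambda=\lambda D$, so that $\bar m=\Lambda/2+D^2/(8\Lambda)\ge D/2$. Let the fractional item have value $x$ and size $s\le D$, taking $x=s=0$ if there is none. The items of value 1 have total size at most $a=\Lambda-xs$.

A point of a closed walk traversed in a random direction is reached, in expectation, after half its length. So the expected time is at most
$$m_1=\frac a2+\pi xs\quad\text{if $Z$ has value 1},\qquad m_2=\frac s2+(1-\pi)a\quad\text{if $Z$ is fractional}.$$
Conditioning on dropped items can only lower these times.

Choose the least $\pi\in[0,1]$ with $m_2\le\bar m$. It exists because $s/2\le\bar m$. If $\pi=0$, then $m_1\le\Lambda/2\le\bar m$. Otherwise $m_2=\bar m$ and $a>0$, and
$$a\,m_1+xs\,m_2=\frac{\Lambda^2+x(1-x)s^2}{2}\le\frac{\Lambda^2}2+\frac{D^2}8=(a+xs)\,\bar m .$$
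This gives $m_1\le\bar m$. □

Let $R_j$ be the value of $R$ after phase $j$, so that $R_0=n$ and $R_{j^*}=0$. Put
$$\kappa=\frac{\lambda}{\tau-1}+\frac\lambda2+\frac1{8\lambda}.$$

**Lemma 4** *The expected total latency is at most $\kappa\beta\sum_{j=1}^{j^*}t_j(R_{j-1}-R_j)$.*

*Proof* Condition on client $v$ being assigned to an item $Z$ of phase $j$. This event says that $Z$ is kept and that the earlier items containing $v$ are dropped. It does not raise the probability of keeping any other item. The vehicle of $Z$ therefore spends expected time at most $\sum_{j'<j}\lambda D_{j'}\le\lambda D_j/(\tau-1)$ in earlier phases. With Lemma 3, the conditional expected latency of $v$ is at most $\kappa D_j$. Finally, the expected number of clients assigned to items of phase $j$ is $R_{j-1}-R_j$. □

**Lemma 5** *For some shift,*
$$\sum_{j=1}^{j^*}t_j(R_{j-1}-R_j)\le(1+\epsilon)\,\frac{\tau-1}{\ln\tau}\cdot\frac{1-q}{1-\tau q}\sum_v\ell_v .$$

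*Proof* Let $j_v$ be the least $j\ge1$ with $t_j\ge\ell_v$. Let $G$ be a random variable with $\Pr[G=g]=(1-q)q^g$ for integers $g\ge0$. The numbers $\bar R_j=\sum_v\Pr[j_v+G>j]$ satisfy $\bar R_0=n$ and $\bar R_j=q\bar R_{j-1}+(1-q)n^*(t_j)$. By Lemma 2 and induction, $R_j\le\bar R_j$ for $j<j^*$. With $t_0=0$, summation by parts gives
$$\sum_{j=1}^{j^*}t_j(R_{j-1}-R_j)=\sum_{j=1}^{j^*}(t_j-t_{j-1})R_{j-1}\le\sum_v\mathbb E[t_{j_v+G}]=\frac{1-q}{1-\tau q}\sum_vt_{j_v}.$$

As the shift varies, $t_{j_v}$ ranges over the first $h$ numbers of the form $d_{\min}(1+\epsilon)^a$ that are at least $\ell_v$. Since $\ell_v\ge d_{\min}$, the smallest of them is below $(1+\epsilon)\ell_v$. Their average is thus at most $(1+\epsilon)\ell_v(\tau-1)/(h\epsilon)$, and $h\epsilon\ge\ln\tau$. □

*Proof (of Theorem 3)* By Lemmas 4 and 5, some shift has expected ratio at most $(1+\epsilon)\beta f(\lambda,\tau)$, where
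$$f(\lambda,\tau)=\Bigl[\lambda+(\tau-1)\Bigl(\frac\lambda2+\frac1{8\lambda}\Bigr)\Bigr]\frac{1-e^{-\lambda}}{(1-\tau e^{-\lambda})\ln\tau}.\tag{1}$$
We have $f(0.8,\,1.45)=4.46692\ldots$. Take $\lambda=0.8$, and choose $h$ to bring $\tau$ as close as possible to $1.45$. For a small enough constant $\epsilon$, the ratio is below $4.467\,\gamma/\alpha$.

It remains to remove the randomness. The plan is deterministic. Fix any subset of the random choices. For each $v$ and $Z$, the probability that $v$ is assigned to $Z$ is an explicit product. Given that event, the expected arrival time before shortcutting follows by linearity. The method of conditional expectations therefore applies in polynomial time. □

## 4 A Capacitated Oracle and Proofs of Thms. 1 and 2

In this section $\epsilon\le1/10$ is a new constant with $1/\epsilon$ an integer, and $\Delta=\epsilon^2$. We construct a $(1-9\epsilon,\,2+12\epsilon)$-trip oracle. Scale distances so that $B=1$.

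We first reduce the task to finding a forest on which a certain linear program has a high value. We then show that, for any prices on length and load, moat growing gives a forest that performs well at those prices. Finally we search for prices that are consistent with their own forest.

### 4.1 Guessing a Skeleton

Let $A^*$ be a feasible set of maximum prize, and assume $\theta(A^*)>0$. Guess $\Theta\in[(1-\epsilon)\theta(A^*),\theta(A^*)]$ among the numbers $\theta_v(1+\epsilon)^j$ with $0\le j\le\log_{1+\epsilon}n$. Scale the prizes so that $\Theta=1$.

Let $A\subseteq A^*$ be inclusion-minimal with $\theta(A)\ge1$, and let $P$ be a simple path from $r$ through $A$ of length at most 1. Guess $H=\{v\in A:\theta_v>\epsilon\}$. By minimality, $|H|\le1/\epsilon$.

Between every two points at distance in $(0,1]$, insert a path of that length with $O(\epsilon^{-3})$ new points and steps of length at most $\epsilon\Delta$. Extend $d$ by shortest paths; the old distances do not change. We regard $P$ as passing through the inserted points.

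Starting at $r$, repeatedly advance along $P$ to the last point within path length $\Delta$, until $P$ ends. Let $S$ be the set of stopping points, including $r$. Every advance except the last is longer than $(1-\epsilon)\Delta$, so
$$|S|\Delta\le2\Delta+\frac1{1-\epsilon}\le1+2\epsilon.\tag{2}$$
Guess $S$ as well. There are polynomially many guesses in total, and we analyse the correct one.

Let $X$ be the set of points within distance $\Delta$ of $S$, and let $N=|X|$. Let $E$ be the set of pairs in $X$ at distance at most $\Delta$. Then $P$ lies in $X$, and $E$ connects every subset of $X$ that contains $S$.

If $\theta(H)\ge1$, then $S\cup H$ has a spanning tree of length at most $1+3\epsilon$, and doubling it gives the required trip. Otherwise put $\Theta'=1-\theta(H)$ and $Q'=Q-w(H)$. Both are positive, as $A\ne H$.

Call a client $v\in X$ *light* if $\theta_v\le\epsilon$ and $w(v)\le Q'$. For a light client put $w_v=w(v)/Q'$. For every other point of $X$ set $\theta_v=w_v=0$. From now on, loads refer to the numbers $w_v$. The set $A'=A\setminus H$ consists of light clients on $P$, and
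$$\theta(A')\ge\Theta',\qquad w(A')\le1.\tag{3}$$

### 4.2 A Linear Program on a Forest

We must be able to pass through a client without serving it. So give each light client $v$ a copy $v'$, attached to $v$ by an edge of length zero. Let $X^+$ be $X$ together with the copies. For a forest $F\subseteq E$, let $F^+$ be $F$ together with the attaching edges. In $X^+$, the prize $\theta_v$ and load $w_v$ are carried by the copy $v'$, and the points of $X$ carry nothing.

For $z\in[0,1]^{X^+}$ define
$$c_F(z)=\Delta|S|+\Delta\sum_{v\notin S}z_v-\sum_{uv\in F^+}(\Delta-d(u,v))\min(z_u,z_v).$$
We identify a set $U\subseteq X^+$ with its indicator vector. Then $c_F(U)$ equals the length of $F^+[U]$, plus $\Delta$ for each component of $F^+[U]$, plus $\Delta|S\setminus U|$. Hence $c_F(U)\ge0$, and $U\cup S$ has a spanning tree of length at most $c_F(U)$.

Put $B'=1+3\epsilon$. As $c_F$ is convex and piecewise linear, the following is a linear program:
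$$\operatorname{val}(F)=\max\{\theta\cdot z:\ c_F(z)\le B',\ w\cdot z\le1,\ z\in[0,1]^{X^+}\}.\tag{LP}$$
By (2), $z=0$ is feasible. Call $F$ *good* if $\operatorname{val}(F)\ge\Theta'-2\epsilon$, and *bad* otherwise.

**Lemma 6** *From a good forest we can compute a trip of length at most $2+12\epsilon$ and prize at least $1-8\epsilon$.*

*Proof* Let $z$ be optimal for (LP). A *plateau* is a maximal connected subset of $F^+$ on which $z$ takes one fractional value. Under small uniform shifts of the plateaus, $c_F$ changes linearly. If there are three plateaus, some nonzero shift of them preserves $c_F(z)$ and $w\cdot z$ and does not lower $\theta\cdot z$. Follow it until a plateau reaches 0, 1 or the value of an adjacent plateau. Repeating this leaves at most two plateaus $K_j$, with values $\phi_j$.

Let $U_0=\{v:z_v=1\}$, and root each plateau. For $v\in K_j$ define
$$h_v=\Delta\cdot[v\notin S]-\sum_u(\Delta-d(u,v)),$$
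where $u$ ranges over the neighbours of $v$ in $U_0$ and the parent of $v$ in $K_j$. At most one edge of the forest joins the two plateaus, so
$$c_F(U_0)+\sum_j\phi_j\,h(K_j)\le B'+\Delta.\tag{4}$$

Put $\xi=\epsilon\max(1,\operatorname{val}(F))$; every vertex has prize at most $\xi$. We cut each plateau into *parts* as follows. While some vertex has remaining proper descendants of total prize at least $\xi$, take a deepest such vertex $v$. Each of its child subtrees has prize below $2\xi$. Remove child subtrees until their total prize reaches $\xi$. They form a part of prize below $3\xi$, and we call $v$ its *apex*. What remains at the end is one more part, with prize below $2\xi$ and no apex.

Suppose $U$ consists of $U_0$, some parts, and their apexes. Every edge counted in $h_v$ for a vertex $v$ of these parts lies inside $U$. Therefore
$$c_F(U)\le c_F(U_0)+\sum_{Y\text{ chosen}}(h(Y)+\Delta).\tag{5}$$

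Consider the linear program that maximizes $\sum_Y u_Y\theta(Y)$ over $u_Y\in[0,1]$, one for each part, subject to
$$c_F(U_0)+\sum_Yu_Y(h(Y)+\Delta)\le1+5\epsilon,\qquad w(U_0)+\sum_Yu_Yw(Y)\le1 .$$
Setting $u_Y=\phi_j$ for $Y\subseteq K_j$ is feasible. Indeed, all parts but two have prize at least $\xi$, so $\sum_Yu_Y\le1/\epsilon+2$. By (4), the left side of the first constraint is then at most $B'+\Delta(1/\epsilon+3)\le1+5\epsilon$. This solution has objective value $\operatorname{val}(F)-\theta(U_0)$.

An optimal vertex has at most two fractional coordinates. Serve the clients whose copies lie in $U_0$ or in a part with $u_Y=1$. Their scaled load is at most 1, and their prize is at least
$$\operatorname{val}(F)-6\xi\ \ge\ \min(1,\operatorname{val}(F))-6\epsilon\ \ge\ \Theta'-8\epsilon .$$
To form $U$, choose the parts with $u_Y=1$ and those fractional parts with $h(Y)+\Delta<0$. By (5), $c_F(U)\le1+5\epsilon$.

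Take a spanning tree of $U\cup S$ of at most this length. Attach $H$ at cost at most $|H|\Delta\le\epsilon$, and serve $H$ too. The total demand served is at most $Q$. Doubling the tree and shortcutting gives the trip. □

For *prices* $p=(\mu,\nu)\ge0$ define the convex function
$$g_F(p)=\max_{U\subseteq X^+}\bigl[\theta(U)+\mu(B'-c_F(U))+\nu(1-w(U))\bigr].$$
The value $c_F(z)$ is the average of $c_F(\{v:z_v>t\})$ over $t\in[0,1]$. So the maximum is unchanged if $U$ is replaced by a fractional vector. By LP duality, $\operatorname{val}(F)=\min_{p\ge0}g_F(p)$, and a minimizer $(\mu^*,\nu^*)$ can be computed in polynomial time.

Suppose $F$ is bad. Taking $U=\emptyset$ and using (2) gives $\epsilon\mu^*+\nu^*\le\operatorname{val}(F)<1$. Fix a deterministic rule for choosing the minimizer, and put $p^*(F)=(\mu^*+\epsilon,\nu^*)$. Since $c_F\ge0$,
$$p^*(F)\in\mathcal B:=[\epsilon,\ \epsilon+1/\epsilon]\times[0,1],\qquad g_F(p^*(F))\le\operatorname{val}(F)+\epsilon B'<\Theta'.\tag{6}$$

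### 4.3 Growing Moats

Given *budgets* $b\in\mathbb R_{\ge0}^X$, we run the following process from time 0 to time $\Delta/2$. Every point $v$ has a radius $\rho_v$, initially zero. A pair $uv$ is *tight* if $\rho_u+\rho_v\ge d(u,v)$. Radii never exceed $\Delta/2$, so tight pairs belong to $E$. The *clusters* are the components of the graph of tight pairs.

Each point $v$ starts with a *reserve* $b_v$, and clusters pool their reserves when they merge. A cluster is *active* while its reserve is positive. During that time its reserve falls at rate 1 and all its radii grow at rate 1.

An *event* is a merge or the exhaustion of a reserve, and there are fewer than $3N$ events. Each event time is obtained from earlier quantities by additions, subtractions and at most one halving. So the process can be simulated exactly in polynomial time for rational budgets.

The clusters that ever occur form a laminar family. Let $y_K$ be the total time for which $K$ is an active cluster. Then $\sum_{K'\subseteq K}y_{K'}\le b(K)$, with equality if $K$ is ever an inactive cluster.

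**Lemma 7** *If $b\le b'$ coordinatewise, then the corresponding radii satisfy, at all times,*
$$0\le\rho'_v-\rho_v\le(2N+3)^{3N}\,\|b'-b\|_1 .$$

*Proof* Call the process with budgets $b'$ *primed*. We maintain two invariants:

- $\rho\le\rho'$, so each unprimed cluster lies inside a primed cluster;
- the reserve of a primed cluster is at least the total reserve of the unprimed clusters inside it.

Merges preserve both. Between events, an active unprimed cluster lies in an active primed cluster, so the first invariant persists. For the second, the total unprimed reserve inside a primed cluster is either zero or falls at least as fast as the primed reserve. This proves the lower bound.

Let $\Phi$ be $\max_v(\rho'_v-\rho_v)$ plus the difference between the total primed and total unprimed reserves. Both terms are nonnegative, and initially $\Phi=\|b'-b\|_1$. The unprimed events divide time into at most $3N$ intervals. In one such interval $[t_0,t_2)$, let $t_1$ be the first time at which an active unprimed cluster is a proper subset of a primed cluster. Put $t_1=t_2$ if this does not happen.

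Before $t_1$, every active unprimed cluster is also an active primed cluster. If $a$ further primed clusters are active, the first term of $\Phi$ grows at rate at most $\min(a,1)$ and the second falls at rate $a$. So $\Phi$ does not increase.

If $t_1<t_2$, then at time $t_1$ some primed-tight pair $uv$ leaves an active unprimed cluster. Its unprimed slack $d(u,v)-\rho_u-\rho_v$ is at most $2\Phi(t_1)$, and falls at rate at least 1. Hence $t_2-t_1\le2\Phi(t_1)$. As $\Phi$ never grows faster than at rate $N+1$, it increases by a factor of at most $2N+3$ over the interval. □

We build forests from approximate information about the radii. Put $J=5N^3$ and $\eta=\Delta/(2J)$. A *labelling* gives each $e\in E$ a label $l_e\in\{0,\dots,J,\infty\}$. It is *valid for $b$* if, for all $e=uv\in E$ and $0\le j\le J$,
$$\rho_u(j\eta)+\rho_v(j\eta)\ge d(u,v)\ \Longrightarrow\ l_e\le j\ \Longrightarrow\ \rho_u(j\eta)+\rho_v(j\eta)\ge d(u,v)-2\eta .$$
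The *forest of the labelling* is the minimum spanning forest of the edges with finite labels. The labels serve as weights, and ties are broken by a fixed order.

**Lemma 8** *Let $F$ be the forest of a labelling that is valid for $b$. For $U\subseteq X$, let $\hat c(U)$ be the length of $F[U]$ plus $\Delta$ times its number of components. Then some $U\subseteq X$ satisfies*
$$2b(U)-\hat c(U)\ge2b(P)-d(P)-2\Delta .$$

*Proof* Put $Y=\sum_Ky_K$. We bound $Y$ from above using $P$, and from below using a pruned part of $F$.

*The path.* Suppose that $a$ active clusters meet $P$ at some time. Then the numbers of edges of $P$ leaving them sum to at least $2a-2$. Also, $\rho_u+\rho_v<d(u,v)$ as long as $u$ and $v$ lie in different clusters. Integrating over time gives $d(P)\ge2\sum_{K\cap P\ne\emptyset}y_K-\Delta$. By laminarity, $\sum_{K\cap P=\emptyset}y_K\le b(X\setminus P)$. Therefore
$$2Y\le d(P)+2b(X\setminus P)+\Delta.\tag{7}$$

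*Blocks.* For $0\le j<J$, a *$j$-block* is a component of the graph of edges with label at most $j$. It induces a subtree of $F$, and by validity it is a union of clusters at time $j\eta$. It is *dead* if all these clusters are inactive at that time.

*Stage $j$* is the time interval $(j\eta,(j+1)\eta)$. It is *regular* if it contains no event and every cluster active at time $j\eta$ is a $j$-block. Consider an irregular stage that contains no event. Some edge $uv$ with label at most $j$ leaves an active cluster. At time $j\eta$ we have $d(u,v)-2\eta\le\rho_u+\rho_v<d(u,v)$, and this sum grows by at least $\eta$ during the stage. Each edge can play this role at most twice. So at most $3N+N^2$ stages are irregular.

*Pruning.* Start with $U=X$. While some dead block meets $U$ and is left by at most one edge of $F[U]$, delete that block from $U$. Throughout, $U$ meets each tree of $F$ in a connected or empty set. At the end, $X\setminus U$ is a union of clusters that were inactive at some time. Taking the maximal ones gives
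$$b(X\setminus U)\le\sum_{K\cap U=\emptyset}y_K.\tag{8}$$

*The cost of $U$.* Let $F[U]$ have $\chi$ components. By validity, an edge $e=uv$ of $F[U]$ has length at most $2\eta$ plus the growth of $\rho_u+\rho_v$ during the stages $j<l_e$. Charge this growth to the stages in which it occurs. Charge a further $2\eta\chi$ to every stage, which accounts for the term $\Delta\chi$. Every stage is charged at most $2\eta|U|\le2\eta N$.

Now let stage $j$ be regular, and suppose that $a_j$ active clusters meet $U$ during it. Contract the $j$-blocks in $F[U]$. The result is a forest with $\chi$ components whose edges are the edges of $F[U]$ with label above $j$. Its dead nodes have degree at least 2, by the pruning. Its other nodes are the $a_j$ active clusters, so their degrees sum to at most $2a_j-2\chi$. Thus the stage is charged at most $2\eta a_j$. Summing over all stages,
$$\hat c(U)\le2\sum_{K\cap U\ne\emptyset}y_K+2\eta N(1+3N+N^2)\le2\sum_{K\cap U\ne\emptyset}y_K+\Delta .$$
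With (8), this gives $\hat c(U)+2b(X\setminus U)\le2Y+\Delta$. Combining with (7) proves the lemma. □

For prices $p=(\mu,\nu)\in\mathcal B$ we use the budgets
$$b_v(p)=\frac{\max(0,\theta_v-\nu w_v)}{2\mu}+\frac\Delta2\,[v\in S]\qquad(v\in X).$$
They are nonincreasing in both prices.

**Corollary 1** *If $F$ is the forest of a labelling that is valid for $b(p)$, then $g_F(p)\ge\Theta'+2\Delta\mu$.*

*Proof* Take $U$ from Lemma 8. Form $U^+$ by adding the copy of every $v\in U$ with $\theta_v>\nu w_v$. Then $c_F(U^+)=\hat c(U)+\Delta|S\setminus U|$, and so
$$\begin{aligned}\theta(U^+)-\nu w(U^+)-\mu c_F(U^+)&=\mu\bigl(2b(U)-\hat c(U)-\Delta|S|\bigr)\\&\ge\mu\bigl(2b(P)-\Delta|S|-1-2\Delta\bigr)\\&\ge\theta(A')-\nu w(A')-\mu(1+2\Delta).\end{aligned}$$
The last step uses the fact that $P$ contains both $S$ and $A'$. Adding $\mu B'+\nu$ and using (3) gives $g_F(p)\ge\Theta'+\mu(3\epsilon-2\Delta)$. Finally, $3\epsilon\ge4\Delta$. □

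### 4.4 Searching for the Two Prices

By (6), a bad forest $F$ performs poorly at the prices $p^*(F)$. By Corollary 1, it performs well at the prices from which it was built. So an approximate fixed point of the map from prices to forests and back must involve a good forest. To find one, we arrange for the forest to change by one edge at a time.

Put $m=N^2$, and give the edges $e\in E$ distinct indices $i_e\in\{0,\dots,m-1\}$. Let
$$M=\left\lceil\frac{2N(2N+3)^{3N}}{\epsilon^3\eta}\right\rceil,$$
which has polynomially many bits. Map the square $[0,mM]^2$ affinely onto $\mathcal B$ by
$$p(a)=\Bigl(\epsilon+\frac{a_1}{\epsilon mM},\ \frac{a_2}{mM}\Bigr).$$
We call its integer points *grid points* and its unit squares *cells*.

At a grid point $a$, the edge $e=uv$ is labelled as follows. Put
$$a^e=\Bigl(m\Bigl\lfloor\frac{a_1+i_e}m\Bigr\rfloor,\ m\Bigl\lfloor\frac{a_2+i_e}m\Bigr\rfloor\Bigr),$$
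and run the moat process with budgets $b(p(a^e))$. Let $l_e$ be the least $j\le J$ with $\rho_u(j\eta)+\rho_v(j\eta)\ge d(u,v)-\eta$, or $\infty$ if there is none. Let $F(a)$ be the forest of this labelling.

**Lemma 9** *These labellings have the following properties.*

1. *The labelling at $a$ is valid for $b(p(a'))$, for every point $a'$ of a cell with corner $a$.*
2. *If $a$ and $a'$ are adjacent grid points, then $|c_{F(a)}(U)-c_{F(a')}(U)|\le\Delta$ for all $U\subseteq X^+$.*
3. *Along a horizontal or vertical grid line the labelling changes at most $m(J+1)$ times, and all the changes can be located in polynomial time.*

*Proof* For property 1, note that $a'$ and $a^e$ differ by at most $m$ in each coordinate. Their prices differ by at most $1/(\epsilon M)$ and $1/M$, respectively. Since $\mu\ge\epsilon$ and $\theta_v,w_v\le1$, each budget differs by at most $1/(\epsilon^3M)$. Compare both budget vectors with their coordinatewise minimum using Lemma 7. The radii of the two processes then differ by at most $\eta/2$, and validity follows.

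For property 2, one step in the grid changes $a^e$ for at most one edge $e$. Changing one weight removes at most one edge from a minimum spanning forest and adds at most one. Each edge subtracts an amount in $[0,\Delta]$ from $c_F(U)$.

For property 3, Lemma 7 shows that every label is nondecreasing along the line. So each label changes at most $J+1$ times, and binary search finds the changes. □

At a grid point whose forest is bad, define
$$\psi(a)=p^*(F(a))-p(a)\in\mathbb R^2 .$$
Extend $\psi$ linearly along each grid edge whose two ends have bad forests.

**Lemma 10** *If $a^1,\dots,a^s$ are corners of one cell and all their forests are bad, then $0\notin\operatorname{conv}\{\psi(a^1),\dots,\psi(a^s)\}$.*

*Proof* Write $F_i=F(a^i)$ and $p^*(F_i)=(\mu_i,\nu_i)$. Suppose that $\sum_i\omega_i\psi(a^i)=0$ for convex coefficients $\omega_i$. Then
$$p=(\mu,\nu):=\sum_i\omega_i\,p^*(F_i)=p\Bigl(\sum_i\omega_ia^i\Bigr).$$
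By Lemma 9(1) and Corollary 1, $g_{F_1}(p)\ge\Theta'+2\Delta\mu$.

On the other hand, two corners of a cell are at most two steps apart. By Lemma 9(2) and (6),
$$g_{F_1}(p^*(F_i))\le g_{F_i}(p^*(F_i))+2\Delta\mu_i<\Theta'+2\Delta\mu_i .$$
Convexity gives $g_{F_1}(p)<\Theta'+2\Delta\mu$, a contradiction. □

**Lemma 11** *A good forest can be found in polynomial time.*

*Proof* To *examine* a horizontal or vertical grid segment, list the forests along it using Lemma 9(3), and solve (LP) for each. If one is good, we stop. Otherwise $\psi$ is defined on the whole segment, and by Lemma 10 it does not vanish there. It is affine on each stretch where the forest is constant, so its image is a polygonal line with $O(mJ)$ pieces. Hence we can compute exactly the winding number of $\psi$ about 0 along the boundary of any rectangle whose sides have been examined.

First examine the boundary of the whole square. There $\psi(a)=\tilde p(a)-p(a)$, where $\tilde p(a)\in\mathcal B$ and $p(a)$ lies on the boundary of $\mathcal B$. Move $\tilde p(a)$ linearly to the centre of $\mathcal B$. It enters the interior at once, so this homotopy avoids 0. The final map has winding number $\pm1$, and therefore so does $\psi$.

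Given a rectangle with nonzero winding number, halve its longer side as evenly as the grid allows, and examine the cutting segment. Winding numbers add, so one of the two halves has nonzero winding number. Continue with that half.

If we never stop, then after $O(\log(mM))$ steps we reach a single cell with nonzero winding number and four bad corners. By Lemma 10, the image of its boundary lies in a convex set that avoids 0. Its winding number is then zero, a contradiction. □

*Proof (of Theorems 2 and 1)* Run Lemmas 11 and 6 for every guess of $\Theta$, $H$ and $S$. Abandon a guess if it violates a condition used above, for instance if (2) fails, if $\psi$ vanishes, or if the search reaches a single cell. Among the resulting trips of length at most $2+12\epsilon$ and load at most $Q$, and the empty trip, return one of largest original prize.

The correct guess gives prize at least $(1-8\epsilon)\Theta\ge(1-9\epsilon)\theta(A^*)$. Rescaling $\epsilon$ proves Theorem 2. Since $2\cdot4.467<8.94$, Theorem 1 follows from Theorem 3 with a small enough constant $\epsilon$. □

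## 5 Extensions to MD-CkTRP

**Corollary 2** *The ratio 8.94 holds under any combination of the following changes, provided the instance is feasible.*

1. *Each vehicle has its own capacity, its own symmetric metric, and its own set of clients that it may serve.*
2. *The objective is a nonnegative weighted sum of latencies.*
3. *Each client $v$ has a service delay $\delta(v)\ge0$, which is added to its own latency and to that of every later client of its vehicle.*

*Proof* For the first change, Lemma 1 calls the oracle separately for each vehicle, so we use that vehicle's data. The removal of clients at distance zero and the definitions of $d_{\min}$ and $d_{\max}$ now range over the pairs in which the vehicle can serve the client. In the last phase, each client is given to any vehicle that can serve it.

For the second change, multiply $\theta_v$ by the weight of $v$, and weight $n^*(t)$ and all sums over clients in the same way.

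For the third change, use the metric $d'(u,v)=d(u,v)+(\delta(u)+\delta(v))/2$ for $u\ne v$, with $\delta=0$ at depots, as in [13]. In every solution, the true latency of $v$ is its latency under $d'$ plus exactly $\delta(v)/2$. The two objectives thus differ by a fixed nonnegative constant, and the ratio is preserved. □

## 6 Concluding Remarks

We have lowered the ratio for the MD-CkTRP from 42.49 to 8.94. The running time is polynomial, but its exponent is very large because of the guessing in Section 4.1.

We do not reach the ratio 8.497 known for vehicles without capacities. The difference comes from the term $1/(8\lambda)$ in (1), which pays for the variance of each vehicle's fractional trip. Without that term, $2f(1,\tau)$ is exactly the expression that gives 8.497. Carrying the fractional trip from one phase to the next might reduce this loss. It would also be interesting to extend the oracle to several capacity constraints, since our search relies on having only two prices.
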